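# THE BIAS–VARIANCE TRADE-OFF OF LARGE DIMENSIONAL LINEAR CLASSIFIERS: EXACT LOWER BOUNDS FOR GAUSSIAN MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a large dimensional Gaussian mixture, regularization makes logistic regression less variable but tilts its mean away from the optimal direction. We determine how far any estimator can improve this trade-off, for classes $\mathcal N(\pm\mu,C)$ and $p/n\to c$. First, let $C$ have finitely many distinct eigenvalues, whose eigenspaces have proportional dimensions, all carry signal, and have unknown orientation. We obtain in closed form the least limiting variance compatible with any prescribed weighting of these eigenspaces by the mean. Second, for $c\ge1$ and a given Mahalanobis separation, we find the exact limiting minimax trade-off over all covariances with spectrum in a known interval $[a,1]$. In this setting, a squared directional bias $\varepsilon$ costs a variance of order $\log(1/\varepsilon)$ if $c=1$, and an explicit power of $1/\varepsilon$ if $c>1$. Polynomials in the sample covariance attain the bounds.

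***Index Terms*—** Bias–variance trade-off, high dimensional statistics, logistic regression, minimax lower bounds, random matrix theory.

## 1. INTRODUCTION

When the dimension $p$ is comparable to the sample size $n$, a learned classifier remains random in the limit, and its accuracy depends on both its mean and its fluctuations. Mai, Liao and Couillet [1] describe the two for ridge-regularized logistic regression on a Gaussian mixture. The mean is parallel to $(sI+C)^{-1}\mu$ for some $s>0$, whereas the optimal direction is $C^{-1}\mu$. A strong penalty reduces the fluctuations at the price of a wrong direction. One may ask how much of this conflict is due to the method, and how much to the data.

Earlier optimality results mostly compare members of a restricted family. Mai and Liao [2] show that, at a given directional bias, the square loss has the least variance among ridge-penalized smooth convex losses. Ridge and more general spectral versions of discriminant analysis are studied in [3–5]. For identity covariance, where the conflict disappears, strong regularization reaches the Bayes-optimal error [6]. Bias–variance bounds valid for all estimators are known in nonparametric and sparse models [7, 8].

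This article gives such bounds, with exact constants, in the model of [1]. Theorem 1 is an attainable bound of Cramér–Rao type for every $c>0$. It applies to covariances with finitely many eigenspaces, of proportional dimensions and unknown orientation, each carrying signal. Theorem 2 solves the worst-case problem over all spectra in $[a,1]$ when $c\ge1$. In that range, no estimator has uniformly vanishing directional bias and bounded variability. Every positive bias level can nevertheless be reached, whereas for $c>1$ the formulas of [1, 2] leave logistic regression with a bias that no penalty removes.

Two works on scalar functionals are close in spirit. Kong and Valiant [9] estimate explained variance through polynomial approximation of the inverse covariance. Lu [10] studies linear functionals in proportional linear models, and finds an optimal rate whose exponent is the value of a harmonic potential at the origin. The exponent in Corollary 2 is of the same kind, and we do not claim this use of potential theory as new. The contribution here is the exact limiting trade-off for the whole coefficient vector, over all estimators.

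Section 2 introduces the model and the estimators. Section 3 states and discusses the results, and Section 4 contains the proofs.

## 2. PRELIMINARIES

We observe independent pairs $(x_i,y_i)$, $i\le n$, with $y_i$ uniform on $\{\pm1\}$ and $x_i\mid y_i\sim\mathcal N(y_i\mu,C)$. Write $\|v\|_C^2=v^{\mathsf T}Cv$.

**Assumption 1** (Growth rate). *As $n\to\infty$, $p/n\to c\in(0,\infty)$. For fixed $a\in(0,1)$ and $\Delta>0$, the parameters belong to*
$$\Theta_n=\{(\mu,C):\ aI\preceq C\preceq I,\ \ \mu^{\mathsf T}C^{-1}\mu=\Delta^2\}.$$

An *estimator* is any measurable, possibly randomized, function $\beta\in\mathbb R^p$ of the sample whose second moment is bounded on the parameter set for each $n$. Put $\operatorname{Var}\beta=\mathbb E\|\beta-\mathbb E\beta\|_C^2$ and $\alpha=\mu^{\mathsf T}\mathbb E\beta/\Delta$. The *squared directional bias* and the *variability* are
$$\mathsf B=\frac{\|\mathbb E\beta\|_C^2}{\alpha^2}-1,\qquad \mathsf V=\frac{\operatorname{Var}\beta}{\alpha^2},$$
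both set to $\infty$ if $\alpha\le0$. Thus $\mathsf B$ is the squared tangent of the angle between $\mathbb E\beta$ and $C^{-1}\mu$ in the geometry of $\|\cdot\|_C$. When $\mu^{\mathsf T}\beta$ and $\|\beta\|_C$ concentrate in $L^2$, the misclassification rate is asymptotically $Q(\Delta/\sqrt{1+\mathsf B+\mathsf V})$, with $Q$ the Gaussian tail function.

For a weight $K>0$, we measure the trade-off by
$$\mathcal L_K(\beta)=\mathsf B+\frac{\mathsf V}{K},\qquad 
\mathcal R_K(\beta)=\frac{\|\mathbb E\beta-C^{-1}\mu\|_C^2+K^{-1}\operatorname{Var}\beta}{\Delta^2}.$$
Minimizing a quadratic gives
$$\inf_{s>0}\mathcal R_K(s\beta)=\frac{\mathcal L_K(\beta)}{1+\mathcal L_K(\beta)}.\tag{1}$$

The vectors $y_ix_i\sim\mathcal N(\mu,C)$ are independent of the labels. An orthogonal change of the sample index reduces them to their mean $\hat\mu\sim\mathcal N(\mu,C/n)$ and $N=n-1$ vectors $\xi_i\sim\mathcal N(0,C)$, all independent. Let $S=N^{-1}\sum_i\xi_i\xi_i^{\mathsf T}$.

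Along subsequences, there are measures $H,G$ on $[a,1]$, of masses $c$ and $\Delta^2$, such that for continuous $\varphi$,
$$\tfrac1n\operatorname{tr}\varphi(C)\to\int\varphi\,dH,\qquad \mu^{\mathsf T}C^{-1}\varphi(C)\mu\to\int\varphi\,dG.\tag{2}$$
We use the standard deterministic equivalent [11]. For nonreal $z$, let $w=w(z)$ be the solution, in the same half-plane, of
$$z=w+\int\frac{tw}{w-t}\,dH(t).\tag{3}$$
It is analytic for large $|z|$, with $w=z+O(1)$. For deterministic matrices $T_n$ of bounded nuclear norm,
$$\operatorname{tr}T_n\big[z(z-S)^{-1}-w(w-C)^{-1}\big]\to0\quad\text{in probability.}\tag{4}$$

Our estimators invert (4) by an empirical change of variable, as in Mestre's method [12]. Define $\hat w$ and matrices $P_k$ through the formal series
$$\frac1{\hat w}=\frac1z\Big(1+\sum_{l\ge1}\frac{\operatorname{tr}S^l}{Nz^l}\Big),\qquad z(z-S)^{-1}=\sum_{k\ge0}\hat w^{-k}P_k.\tag{5}$$
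For example, $P_0=I$, $P_1=S$ and $P_2=S^2-(N^{-1}\operatorname{tr}S)S$. For a real polynomial $g(t)=\sum_kg_kt^k$, set
$$\beta_g=\sum_kg_kP_k\hat\mu.$$
Let $\partial_tg(s)=(g(s)-g(t))/(s-t)$. Define a quadratic form by $\mathcal N_H(0)=0$ and, recursively in the degree,
$$\mathcal N_H(g)=\int t^2\big[g(t)^2+\mathcal N_H(\partial_tg)\big]\,dH(t).\tag{6}$$

**Lemma 1.** *Under Assumption 1 and (2), for every fixed polynomial $g$, we have $\|\mathbb E\beta_g-g(C)\mu\|\to0$ and*
$$\operatorname{Var}\beta_g\to\mathcal V(g):=\mathcal N_H(g)+\int t^2\mathcal N_H(\partial_tg)\,dG(t).$$

## 3. THEORETICAL ANALYSIS

### 3.1. Main results

For the first result, the estimator may know everything about the model except its orientation.

**Assumption 2** (Finite spectrum). *$C$ has fixed distinct eigenvalues $t_1,\dots,t_m$, with spectral projectors $\Pi_j$ of prescribed ranks $p_j$, where $p_j/n\to c_j>0$. The numbers $\Delta_j^2=\|\Pi_j\mu\|^2/t_j>0$ are fixed.*

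These pairs $(\mu,C)$ form a single orbit $\mathcal O_n$ of the orthogonal group, with $H=\sum_jc_j\delta_{t_j}$ and $G=\sum_j\Delta_j^2\delta_{t_j}$. By (4), the spectral measure of $S$ at a unit vector in the range of $\Pi_j$ has a compactly supported limit $\rho_j$. It encodes the eigenvector overlaps of [13]. The probability measure $\nu_j(dx)=t_j^{-1}x\,\rho_j(dx)$ is determined by
$$\int\frac{\nu_j(dx)}{z-x}=\frac1{w(z)-t_j}.\tag{7}$$
Set
$$\nu=\sum_j(c_j+\Delta_j^2)t_j^2\,\nu_j,\qquad M_{jk}=\int\frac{d\nu_j}{d\nu}\frac{d\nu_k}{d\nu}\,d\nu,\qquad D=\operatorname{diag}(t_j^2\Delta_j^2).$$

**Theorem 1** (Least variance for a given mean). *Let Assumptions 1 and 2 hold. Then $M$ and $W=M^{-1}-D$ are positive definite. For every $h\in\mathbb R^m$ and every sequence of estimators,*
$$\sup_{\mathcal O_n}\Big\|\mathbb E\beta-\sum_jh_j\Pi_j\mu\Big\|\to0
\quad\Longrightarrow\quad
\liminf_n\,\sup_{\mathcal O_n}\operatorname{Var}\beta\ge h^{\mathsf T}Wh.$$
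*Moreover,*
$$h^{\mathsf T}Wh=\inf\{\mathcal V(g):\ g\text{ polynomial},\ g(t_j)=h_j\text{ for all }j\},\tag{8}$$
*and the bound is attained by $\beta_g$ for polynomials $g$ varying slowly enough with $n$.*

**Corollary 1** (Trade-off at a given spectrum). *Let Assumptions 1 and 2 hold, fix $K>0$, and put $v=(t_j\Delta_j^2)_j$. Then*
$$\inf_\beta\sup_{\mathcal O_n}\mathcal R_K\to R_{H,G}:=1-\Delta^{-2}\,v^{\mathsf T}(D+W/K)^{-1}v,$$
*and $\inf_\beta\sup_{\mathcal O_n}\mathcal L_K\to R_{H,G}/(1-R_{H,G})$.*

We now drop Assumption 2. Let $\mathbb D=\{s\in\mathbb C:|s-1|<\sqrt c\}$, and let $[g]^2$ be the mean of $|g|^2$ on $\partial\mathbb D$. For $H=c\delta_1$, the form (6) becomes
$$\mathcal N_c(g)=\sum_{k\ge0}c^{k+1}\Big(\frac{g^{(k)}(1)}{k!}\Big)^2=c\,[g]^2.$$
Define
$$\Phi_c(g,t)=(tg(t)-1)^2+\frac{t^2\mathcal N_c(\partial_tg)+\Delta^{-2}\mathcal N_c(g)}{K}.$$

**Theorem 2** (Minimax trade-off). *Let Assumption 1 hold with $c\ge1$, and fix $K>0$. Then*
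$$\inf_\beta\sup_{\Theta_n}\mathcal R_K\to R(K):=\inf_{g\text{ polynomial}}\ \max_{t\in[a,1]}\Phi_c(g,t),$$
*and $\inf_\beta\sup_{\Theta_n}\mathcal L_K\to R(K)/(1-R(K))$. The estimators $\beta_g$ approach both values.*

Let $\mathsf V_*(\varepsilon)$ be the infimum of $\limsup_n\sup_{\Theta_n}\mathsf V$ over sequences of estimators with $\limsup_n\sup_{\Theta_n}\mathsf B\le\varepsilon$. With $\sigma=(1-a)/\sqrt c$, put
$$\vartheta=\frac{\mathcal I(1/\sqrt c)}{\mathcal I(1)},\qquad \mathcal I(x)=\int_\sigma^x\frac{dy}{\sqrt{y(y-\sigma)(1-\sigma y)}}.\tag{9}$$

**Corollary 2** (Cost of a small bias). *Under Assumption 1, as $K\to\infty$ and $\varepsilon\to0$, with constants depending only on $(a,c,\Delta)$,*
$$\begin{array}{lll}
c=1:&R(K)\asymp K^{-1}\log K,&\mathsf V_*(\varepsilon)\asymp\log(1/\varepsilon);\\[2pt]
c>1:&R(K)\asymp K^{-\vartheta},&\mathsf V_*(\varepsilon)\asymp\varepsilon^{-(1-\vartheta)/\vartheta}.
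\end{array}$$

In these statements the limit $n\to\infty$ is taken first.

### 3.2. Interpretation

The following comparison uses [1, Theorem 1] and [2, Theorem 1], on which our theorems do not depend. For a penalty $\lambda>0$, they approximate logistic regression by
$$(\lambda I+\tau C)^{-1}\,\mathcal N(\eta\mu,\gamma C/n)$$
for certain positive constants $\eta,\gamma,\tau$. The estimator has squared norm at most $2\ln2/\lambda$, so the approximation extends to its first two moments.

For a scalar covariance, this gives $\mathsf V=(\gamma/\eta^2)\,c/\Delta^2$ in the limit. Theorem 1 with $m=1$ gives the bound $c/\Delta^2$, which is reached as $\lambda\to\infty$, in agreement with [1, 6].

For general covariances the picture changes. The constant $\kappa=n^{-1}\operatorname{tr}C(\lambda I+\tau C)^{-1}$ satisfies
$$\kappa\tau=1-\operatorname{Cov}(\operatorname{prox}(r),r)/\operatorname{Var}r,$$
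where $r$ is Gaussian and the proximal map is increasing [2]. Hence $s=\lambda/\tau$ obeys $n^{-1}\operatorname{tr}C(sI+C)^{-1}\le1$. Take $c>1$, $C=\operatorname{diag}(a,1,\dots,1)$ and $C^{-1/2}\mu=\Delta(1,1,0,\dots,0)/\sqrt2$. Then $s\ge c-1-o(1)$, and for every $\lambda>0$,
$$\sqrt{\mathsf B}=\frac{s(1-a)}{s(1+a)+2a}+o(1)\ \ge\ \frac{(c-1)(1-a)}{(c-1)(1+a)+2a}-o(1).$$
This floor is due to the method. By Theorem 1 with $h_j=1/t_j$, any known finite spectrum as in Assumption 2 allows vanishing bias at finite variance, for every $c$.

A real obstruction appears when the bias must be small for all spectra in $[a,1]$. For $c<1$, Fisher's estimator $S^{-1}\hat\mu$ has $\mathsf B=0$ and bounded $\mathsf V$, by the classical inverse Wishart moments. Corollary 2 shows that this becomes impossible exactly at $c=1$, and gives the price beyond that point.

The bias matters most when classifiers trained on separate samples are averaged, as in [14]. For integer $K$, $\mathcal R_K$ is the relative mean square error of the average of $K$ independent copies, so $R(K)$ is the minimax error of such averaging. With $p=4n$ and $a=1/4$, averaged logistic regression stays about $28^\circ$ or more from the optimal direction in the example above. The best local estimator has error of order $K^{-\vartheta}$ with $\vartheta\approx0.49$, and none achieves order $1/K$ uniformly.

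## 4. TECHNICAL APPROACH

The analysis of [1] removes one observation from the sample. Here we add one, which reduces the bound for arbitrary estimators to the study of a posterior mean. Integration by parts on the orthogonal group then identifies that mean.

Throughout, $\xi\sim\mathcal N(0,C)$ is a fresh vector and $S_+=S+\xi\xi^{\mathsf T}/N$. Statement (4) also holds for $S_+$. The norms of $S_+$ and $\hat\mu$ have bounded moments of all orders, and $\|S_+\|<L$ with probability tending to one for some constant $L$. By Cauchy's formula on a large circle, (4) therefore holds for each coefficient of the expansion in $1/z$, with convergence of all moments. Quadratic forms in $\hat\mu$ or $\xi/\sqrt N$, with independent matrices of bounded norm, concentrate around their conditional means.

### 4.1. Proof of Lemma 1

By (3) and (4), the coefficients of $1/\hat w$ converge to those of $1/w$. Compare (5) with $w(w-C)^{-1}=\sum_kw^{-k}C^k$. Induction on $k$ gives $\mathbb E\,e^{\mathsf T}(P_k-C^k)\mu\to0$ for every deterministic sequence of unit vectors $e$. As $\hat\mu$ is independent of $S$, this proves the claim on the mean.

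The Sherman–Morrison formula and (5) give
$$\xi^{\mathsf T}(z-S_+)^{-1}\hat\mu=\frac{\hat w/z}{1-N^{-1}\xi^{\mathsf T}(z-S)^{-1}\xi}\ \sum_k\hat w^{-k-1}\,\xi^{\mathsf T}P_k\hat\mu.$$
By (3) and (4), the denominator tends to $w/z$, so the fraction tends to $1$ coefficientwise.

Define a linear map $\Gamma$ on polynomials by
$$\frac1{w(z)-t}=\sum_{l\ge0}z^{-l-1}(\Gamma x^l)(t).$$
It is bijective, since $\Gamma x^l$ is monic of degree $l$. The variables $\xi^{\mathsf T}P_k\hat\mu$ have bounded moments, so for every polynomial $f$,
$$\xi^{\mathsf T}f(S_+)\hat\mu-\xi^{\mathsf T}\beta_{\Gamma f}\to0\quad\text{in }L^2.$$
Exchangeability of $\xi_1,\dots,\xi_N,\xi$ now yields
$$\mathbb E\|\beta_{\Gamma f}\|_C^2=\mathbb E\,\hat\mu^{\mathsf T}S_+f(S_+)^2\hat\mu+o(1).\tag{10}$$

We compute the limit through generating functions. Write $k_w(t)=1/(w-t)$, $w'=w(z')$ and $\chi=\int t^2k_wk_{w'}\,dH$. Equation (3) gives $z'-z=(w'-w)(1-\chi)$. Also,
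$$\frac{x}{(z-x)(z'-x)}=\frac1{z'-z}\Big(\frac z{z-x}-\frac{z'}{z'-x}\Big).$$
Applying (4) with $T_n=\mu\mu^{\mathsf T}+C/n$, we obtain
$$\hat\mu^{\mathsf T}S_+(z-S_+)^{-1}(z'-S_+)^{-1}\hat\mu\to\frac{\int t^2k_wk_{w'}\,d(G+H)}{1-\chi}.\tag{11}$$
Since $\partial_tk_w=k_w(t)k_w$, the bilinear version of (6) gives $1+\mathcal N_H(k_w,k_{w'})=1/(1-\chi)$ as formal series. Thus the right side of (11) is the value at $(k_w,k_{w'})$ of the bilinear form associated with
$$\mathcal T(g)=\int t^2\big[g(t)^2+\mathcal N_H(\partial_tg)\big]\,d(G+H)(t).$$
Comparing coefficients shows that $\mathbb E\|\beta_g\|_C^2\to\mathcal T(g)$. Subtracting $\|\mathbb E\beta_g\|_C^2\to\int t^2g^2\,dG$ finishes the proof. ∎

### 4.2. The posterior mean

Under Assumption 2, draw $(\mu,C)=(O\mu_0,OC_0O^{\mathsf T})$ with $(\mu_0,C_0)\in\mathcal O_n$ fixed and $O$ Haar distributed. Let $\bar{\mathbb E}$ include the average over $O$. For fixed $q\in\mathbb R^m$, set
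$$b=\sum_j\frac{q_j\,\Pi_j\mu}{t_j\|\Pi_j\mu\|^2},\qquad \bar b=\bar{\mathbb E}[b\mid S_+,\hat\mu].$$

**Lemma 2** (Information bound). *Under Assumptions 1 and 2, $\limsup_n\bar{\mathbb E}\,\bar b^{\mathsf T}S_+\bar b\le q^{\mathsf T}Mq$.*

*Proof.* **Step 1: slicing the spectrum.** Let
$$\rho=\sum_jt_j(c_j+\Delta_j^2)\rho_j,\qquad \tilde\rho=\sum_j(q_j/t_j)\rho_j.$$
The density $f=d\tilde\rho/d\rho$ is bounded. Since $x\rho=\nu$ and $x\tilde\rho=\sum_jq_j\nu_j$, we have $\int xf^2\,d\rho=q^{\mathsf T}Mq$.

Fix $\delta>0$. Cover $[0,L]$ by finitely many disjoint intervals $J$ of length at most $\delta$, whose endpoints are not atoms of $\rho$. Let $E_J$ be the spectral projector of $S_+$ on $J$, and $n_J$ its rank. By (4) and polarization, in probability,
$$\|E_J\hat\mu\|^2\to\rho(J),\qquad \hat\mu^{\mathsf T}E_Jb\to\tilde\rho(J),\qquad n_J/n\to\sum_jc_j\rho_j(J).$$
If $\rho(J)=0$, then $E_Jb$, and hence $E_J\bar b$, tends to zero in $L^2$. We discard such intervals.

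For the remaining intervals, $n_J/n$ is bounded below on an $S_+$-measurable event of probability tending to one. We work on this event, since the moment bounds make its complement negligible. Put
$$f_J=\tilde\rho(J)/\rho(J),\qquad b_J=E_J(b-f_J\hat\mu),\qquad \bar b_J=E_J(\bar b-f_J\hat\mu).$$
Then $\hat\mu^{\mathsf T}b_J\to0$ with all moments. We shall prove that
$$\limsup_n\sum_J\bar{\mathbb E}\|\bar b_J\|^2\lesssim\delta,\tag{12}$$
where implied constants do not depend on $n$ or $\delta$. Given (12),
$$\limsup_n\big(\bar{\mathbb E}\,\bar b^{\mathsf T}S_+\bar b\big)^{1/2}\le\Big(\sum_Jf_J^2\int_Jx\,d\rho\Big)^{1/2}+O(\sqrt\delta).$$
By Jensen's inequality the sum is at most $\int(x+\delta)f^2d\rho$, and the lemma follows as $\delta\to0$.

The component of $\bar b_J$ along $E_J\hat\mu$ has length $|\bar{\mathbb E}[\hat\mu^{\mathsf T}b_J\mid S_+,\hat\mu]|/\|E_J\hat\mu\|$. This tends to zero in probability, and in $L^2$ by the moment bounds. It remains to treat the orthogonal component $\bar b_J^\perp$.

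**Step 2: integration by parts.** Write $A=C^{-1}$. Given $(S_+,\hat\mu)$, the density of $O$ is proportional to $\exp\ell$, where
$$\ell=-\tfrac N2\operatorname{tr}AS_+-\tfrac n2(\hat\mu-\mu)^{\mathsf T}A(\hat\mu-\mu).$$
For unit vectors $e,e'$ depending only on $(S_+,\hat\mu)$, let $\Omega=ee'^{\mathsf T}-e'e^{\mathsf T}$. A dot denotes the derivative along $O\mapsto\exp(s\Omega)O$ at $s=0$. Then $\dot A=\Omega A-A\Omega$, $\dot\mu=\Omega\mu$ and $\dot b=\Omega b$. With $Z=AS_+-S_+A$ and $r=A(\hat\mu-\mu)$,
$$\dot\ell=Ne^{\mathsf T}Ze'-n(\hat\mu^{\mathsf T}e)(e'^{\mathsf T}r)+n(\hat\mu^{\mathsf T}e')(e^{\mathsf T}r).$$
Invariance of the Haar measure gives, for smooth $\psi$,
$$\bar{\mathbb E}[\dot\psi+\psi\dot\ell\mid S_+,\hat\mu]=0.\tag{13}$$

Take $e$ in the range of $E_J$ and orthogonal to $\hat\mu$. Take $\psi=e'^{\mathsf T}(b-f_J\hat\mu)$, so that $\dot\psi=(e'^{\mathsf T}e)(e'^{\mathsf T}b)-e^{\mathsf T}b$. Sum (13) over an orthonormal basis $e'$ of the range of $E_J$. With $Z_J=E_JZE_J$, the result is
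$$(n_J-1)\,e^{\mathsf T}\bar b=\bar{\mathbb E}\big[Ne^{\mathsf T}Z_Jb_J+n(\hat\mu^{\mathsf T}b_J)(e^{\mathsf T}r)\bigm|S_+,\hat\mu\big].$$
Choose $e$ along $\bar b_J^\perp$. Since $\|r\|$ has bounded moments, Jensen's inequality yields
$$\bar{\mathbb E}\|\bar b_J^\perp\|^2\lesssim\bar{\mathbb E}\Big[\frac{n^2}{n_J^2}\|Z_J(b-f_J\hat\mu)\|^2\Big]+o(1).$$

Given $(C,S_+)$, the vectors $\Pi_j\mu$ are independent and uniform on spheres in spaces of dimension proportional to $n$, while $\hat\mu-\mu\sim\mathcal N(0,C/n)$. The conditional second moment matrix of $b-f_J\hat\mu$ therefore has norm $O(1/n)$. As $Z_J$ is a function of $(C,S_+)$,
$$\bar{\mathbb E}\|\bar b_J^\perp\|^2\lesssim\bar{\mathbb E}\Big[\frac n{n_J^2}\|Z_J\|_F^2\Big]+o(1).\tag{14}$$

**Step 3: the commutator.** Now condition on $S_+$ alone, so that (13) holds with only the first term of $\ell$. Work in an eigenbasis $(e_k)$ of $S_+$, with eigenvalues $\lambda_k$, and put $d_k=\bar{\mathbb E}[A_{kk}\mid S_+]\in[1,1/a]$. The choice $e=e_k$, $e'=e_l$, $\psi=A_{kl}$ gives $\dot\psi=A_{ll}-A_{kk}$, and hence
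$$N(\lambda_l-\lambda_k)\,\bar{\mathbb E}[A_{kl}^2\mid S_+]=d_k-d_l.$$
In particular, $d_k$ is a nonincreasing function of $\lambda_k$. Its oscillations $o_J$ over the intervals $J$ thus sum to at most $1/a$. Since $Z_{kl}=(\lambda_l-\lambda_k)A_{kl}$,
$$\bar{\mathbb E}[\|Z_J\|_F^2\mid S_+]=\frac1N\sum_{k,l:\ \lambda_k,\lambda_l\in J}(\lambda_l-\lambda_k)(d_k-d_l)\le\frac{n_J^2\,\delta\,o_J}N.$$
Inserting this in (14) and summing over $J$ proves (12). ∎

### 4.3. Proofs of Theorem 1 and Corollary 1

**Attainability.** The functions $1/(w-t_j)$ are linearly independent. By (7) so are the measures $\nu_j$, and therefore $M\succ0$. Equations (7) and (10) give
$$(\Gamma f)(t_j)=\int f\,d\nu_j,\qquad \mathcal T(\Gamma f)=\int f^2\,d\nu.$$
By orthogonal projection in $L^2(\nu)$, the least value of $\int f^2d\nu$ under the constraints $\int f\,d\nu_j=h_j$ is $h^{\mathsf T}M^{-1}h$. Polynomials are dense in $L^2(\nu)$, and the constraint map sends them onto $\mathbb R^m$, so they give the same infimum. Subtracting $h^{\mathsf T}Dh$ proves (8).

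By (6) and (8), $W\succeq\operatorname{diag}(c_jt_j^2)\succ0$. Each $\beta_g$ is rotation equivariant, so its variance and the norm of its bias are constant on $\mathcal O_n$. Lemma 1 and a diagonal argument give attainability.

**Lower bound.** For an arbitrary estimator, define $h_j(\beta)=\bar{\mathbb E}[\beta^{\mathsf T}\Pi_j\mu]/\|\Pi_j\mu\|^2$. The pair $(S_+,\hat\mu)$ is sufficient for the sample augmented by $\xi$. Hence
$$q^{\mathsf T}h(\beta)=\bar{\mathbb E}[\beta^{\mathsf T}Cb]=\bar{\mathbb E}[(\xi^{\mathsf T}\beta)(\xi^{\mathsf T}b)]=\bar{\mathbb E}[(\xi^{\mathsf T}\beta)(\xi^{\mathsf T}\bar b)].$$
By exchangeability, $\bar{\mathbb E}(\xi^{\mathsf T}\bar b)^2=\frac N{N+1}\bar{\mathbb E}\,\bar b^{\mathsf T}S_+\bar b$. The Cauchy–Schwarz inequality then gives
$$(q^{\mathsf T}h(\beta))^2\le\bar{\mathbb E}\|\beta\|_C^2\ \bar{\mathbb E}\,\bar b^{\mathsf T}S_+\bar b.$$
The last factor is a quadratic form in $q\in\mathbb R^m$ that does not depend on $\beta$. By Lemma 2 and $M\succ0$, it is at most $(1+o(1))q^{\mathsf T}Mq$, uniformly in $q$. Taking $q=M^{-1}h(\beta)$ shows that, uniformly over estimators,
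$$\bar{\mathbb E}\|\beta\|_C^2\ge(1-o(1))\,h(\beta)^{\mathsf T}M^{-1}h(\beta).\tag{15}$$
Under the hypothesis of Theorem 1, $h(\beta)\to h$, and $\|\mathbb E\beta\|_C^2\to h^{\mathsf T}Dh$ uniformly on $\mathcal O_n$. Subtracting proves the theorem. ∎

**The corollary.** Minimizing a quadratic and using (8), we have
$$\begin{aligned}\Delta^2R_{H,G}&=\min_h\Big\{\sum_j\Delta_j^2(t_jh_j-1)^2+\frac{h^{\mathsf T}Wh}K\Big\}\\&=\inf_g\Big\{\int(tg(t)-1)^2dG+\frac{\mathcal V(g)}K\Big\}.\end{aligned}\tag{16}$$
By (1), it suffices to bound $\mathcal R_K$ from above and $\mathcal L_K$ from below. The upper bound follows from (16) and Lemma 1.

For the lower bound, note that $\mathcal L_K(\beta)\le l$ means
$$\alpha>0,\qquad\big(\|\mathbb E\beta\|_C^2+\operatorname{Var}\beta/K\big)^{1/2}\le\sqrt{1+l}\ \alpha.$$
The left side is a norm and $\alpha$ is linear in $\beta$, so this condition is convex. If it holds throughout $\mathcal O_n$, it is preserved when $U^{\mathsf T}\beta(Ux_1,\dots,Ux_n)$ is averaged over Haar $U$ and any auxiliary randomness. We may thus assume that $\beta$ is equivariant.

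Its mean is then fixed by the stabilizer of $(\mu,C)$, and so equals $\sum_jh_j(\beta)\Pi_j\mu$. By (15) and $W\succ0$,
$$\operatorname{Var}\beta\ge(1-o(1))\,h(\beta)^{\mathsf T}Wh(\beta).$$
The same holds for every multiple of $\beta$, so (1) and (16) conclude the proof. ∎

### 4.4. Proof of Theorem 2

Let $\mathcal H$ be the Hardy space of functions analytic in $\mathbb D$, real on the real axis, with $\mathcal N_c(g)<\infty$. For $c\ge1$ we claim that
$$t^2\big[g(t)^2+\mathcal N_c(\partial_tg)\big]\le[g]^2\qquad(g\in\mathcal H,\ t\in[a,1]).\tag{17}$$
Write
$$g(s)=\{g(t)+(s-1)\partial_tg(s)\}+(1-t)\partial_tg(s).$$
The two terms in braces are orthogonal on $\partial\mathbb D$, so their sum has norm $X=(g(t)^2+c[\partial_tg]^2)^{1/2}$. As $c\ge1$, we have $[\partial_tg]\le X$. Hence $[g]\ge X-(1-t)X=tX$, which is (17).

It follows that $\max_t\Phi_c(g,t)$ is continuous on $\mathcal H$. The infimum defining $R(K)$ may therefore be taken over $\mathcal H$. A small positive constant $g$ shows that $R(K)<1$.

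**Upper bound.** For every $H$ of mass $c$ on $[a,1]$, induction on the degree using (6) and (17) gives $\mathcal N_H\le\mathcal N_c$. Every sequence in $\Theta_n$ has a subsequence satisfying (2). Lemma 1 then yields
$$\limsup_n\sup_{\Theta_n}\mathcal R_K(\beta_g)\le\max_t\Phi_c(g,t).$$

**Lower bound.** Let $R'=\liminf_n\inf_\beta\sup_{\Theta_n}\mathcal L_K/(1+\mathcal L_K)$. By (1), it remains to show that $R'\ge R(K)$.

Take a finite set $F=\{t_1=1,t_2,\dots,t_m\}\subset[a,1]$ with $m\ge2$, a number $c'\in(0,c)$, and positive weights $\pi_j$ summing to one. Apply Corollary 1 with $\Delta_j^2=\pi_j\Delta^2$ and $c_1=c'$, sharing the mass $c-c'$ among the other eigenvalues. Since $H\ge c'\delta_1$, (6) gives $\mathcal N_H\ge\mathcal N_{c'}$. By (16),
$$R'\ge\inf_g\sum_j\pi_j\Phi_{c'}(g,t_j).$$
As $\Phi_{c'}\ge0$, mixing with uniform weights extends this to nonnegative weights. The minimax theorem for finitely many convex functions then gives
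$$R'\ge\inf_g\max_{t\in F}\Phi_{c'}(g,t).$$

Choose sets $F_k$ increasing to a dense subset of $[a,1]$, numbers $c'_k\uparrow c$, and polynomials $g_k$ with $\max_{F_k}\Phi_{c'_k}(g_k,\cdot)\le R'+1/k$. The values $\mathcal N_{c'_k}(g_k)$ are bounded, so a subsequence converges locally uniformly in $\mathbb D$ to some $g$. The divided differences converge likewise.

Fatou's lemma, applied to Taylor coefficients, gives $g\in\mathcal H$ and $\Phi_c(g,t)\le R'$ on the dense set. A second application extends this to all $t\in[a,1]$. Hence $R(K)\le R'$. ∎

### 4.5. Proof of Corollary 2

Let $u$ be harmonic in $\mathbb D\setminus[a,1]$, equal to $0$ on the slit and to $1$ on the circle. In the variable $x=(1-s)/\sqrt c$, the slit is $[0,\sigma]$. The differential in (9) is purely imaginary along the slit. The same holds along the unit circle, where the radicand equals $y^2|1-\sigma y|^2$. Thus $u=\operatorname{Re}\mathcal I(x)/\mathcal I(1)$, and its value at $s=0$ is $\vartheta$.

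**Upper bounds.** Let $\Psi$ map $\mathbb D\setminus[a,1]$ conformally onto $\{1<|\zeta|<\Lambda\}$, with $|\Psi|=\Lambda^u$. Normalize it to commute with complex conjugation. By Schwarz reflection across the real axis and the circle, $\Psi^d+\Psi^{-d}$ is analytic on $\overline{\mathbb D}$ for every integer $d\ge1$. Set
$$Y=\frac{\Psi^d+\Psi^{-d}}{\Psi(0)^d+\Psi(0)^{-d}},\qquad g(s)=\frac{1-Y(s)}s\in\mathcal H.$$
Since $\Psi(0)$ is real, $|Y|\le2\Lambda^{-d\vartheta}$ on $[a,1]$ and $|Y|\le2\Lambda^{d(1-\vartheta)}$ on the circle.

If $c>1$, this gives $[g]^2\lesssim\Lambda^{2d(1-\vartheta)}$. If $c=1$, then $\vartheta=1$, the origin lies on the circle, and $|Y'|\lesssim d$ there. So $|g(s)|\lesssim\min(d,1/|s|)$ on the circle, and $[g]^2\lesssim d$. In both cases (17) gives
$$R(K)\lesssim\Lambda^{-2d\vartheta}+[g]^2/K.$$
Choosing $\Lambda^{2d}\asymp K$ proves the upper bounds on $R(K)$.

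**Lower bounds.** We use the classical two-constants argument [15]. Take a polynomial $g$ with $\max_t\Phi_c(g,t)\le R:=2R(K)$, and put $Y(s)=1-sg(s)$. Then $|Y|^2\le R$ on $[a,1]$ and $[g]^2\lesssim KR$. For $s\in\mathbb D\setminus[a,1]$, subharmonicity gives
$$\log|Y(s)|^2\le(1-u(s))\log R+\int_{\partial\mathbb D}\log|Y|^2\,d\omega_s.\tag{18}$$
Here $\omega_s$ is the harmonic measure of the slit disk restricted to the circle. It has mass $u(s)$ and is dominated by the Poisson measure of $\mathbb D$ at $s$.

If $c>1$, take $s=0$, where the Poisson kernel is bounded and $Y(0)=1$. Jensen's inequality in (18) gives
$$1\lesssim R^{1-\vartheta}(1+KR)^\vartheta.$$
Since $R\to0$, this forces $KR\to\infty$, and then $R\gtrsim K^{-\vartheta}$.

If $c=1$, let $X=\max([g]^2,1/a)$ and take $s=1/(4X)\le a/4$. The Cauchy–Schwarz inequality on Taylor coefficients gives $g(s)^2\le X/(1-(1-s)^2)\le X/s$, so $|Y(s)|\ge1/2$. For $\zeta\in\partial\mathbb D$, the Poisson kernel is at most $2s/|\zeta-s|^2\le8s/|\zeta|^2$. The Poisson average of $|Y|^2$ is therefore at most $2+16sX=6$, and (18) implies
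$$(1-u(s))\log(1/R)\le6+\log4.$$
By Hopf's lemma, $1-u(s)\gtrsim s$ on $(0,a/4]$. Hence $X\gtrsim\log(1/R)\gtrsim\log K$, using the upper bound on $R$. For large $K$ we then have $X=[g]^2\lesssim KR$, and so $R\gtrsim K^{-1}\log K$.

**From $R$ to $\mathsf V_*$.** Put $\bar R(K)=R(K)/(1-R(K))$. Theorem 2 gives
$$\mathsf V_*(\varepsilon)\ge K(\bar R(K)-\varepsilon),\qquad \mathsf V_*(2\bar R(K))\le2K\bar R(K).$$
Take $K$ proportional to $\varepsilon^{-1/\vartheta}$ if $c>1$, and to $\varepsilon^{-1}\log(1/\varepsilon)$ if $c=1$. A small constant in the first inequality and a large one in the second complete the proof. ∎
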